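# Single-Valued Facial Perturbation Maps and the Classification of Ordering Cones with Modular Face Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C\subset\mathbb R^m$ be a closed convex pointed cone with nonempty interior. To each face of $C$ we attach the problem of minimizing, in the order of $C$, over the upper bounds of a parameter that lie in the span of the face. We prove that the perturbation maps of these problems are all single-valued on a common nonempty open subset of $-\operatorname{int}C$ if and only if the face lattice of $C$ is modular. This in turn holds if and only if $C$ is linearly isomorphic to a product of strictly convex cones and cones of positive semidefinite Hermitian matrices (real, complex, quaternionic, or $3\times3$ octonionic). The second equivalence answers questions of Labardini-Fragoso, Neumann-Coto and Takane. If such a cone is neither a product nor strictly convex, the perturbation maps are Schur complements, and we compute their second-order contingent derivatives.

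## 1. Introduction

Throughout, $C$ is a closed convex pointed cone with nonempty interior in $\mathbb R^m$, and $y\le y'$ means $y'-y\in C$. For a face $F$ of $C$ with linear span $V_F$, we study the parametrized multiobjective problem

$$
(\mathrm{PVOP})_F\quad\begin{cases}\min & y,\\ \text{s.t.} & y\in V_F,\quad y\ge x,\end{cases}\tag{1.1}
$$

where $x\in\mathbb R^m$ is the parameter. A point of a set $M$ is $C$-minimal if no other point of $M$ lies below it, and $\operatorname{Min}_CM$ is the set of such points. The feasible set map and the perturbation map of (1.1) are

$$
G_F(x)=V_F\cap(x+C),\qquad W_F(x)=\operatorname{Min}_CG_F(x).\tag{1.2}
$$

We call $W_F$ a *facial perturbation map*.

Tanino [1] and Shi [2] related the contingent derivative of a perturbation map $W=\operatorname{Min}_CG$ to that of $G$. Wang and Li [3, Theorems 4.3 and 4.10] obtained the second-order formula $D^{(2)}W=\operatorname{Min}_CD^{(2)}G$. Among their hypotheses, $W(x)$ must be a single point lying below all of $G(x)$ for every $x$ near the base parameter. Later work, such as [4], treats multivalued $W$ under other hypotheses. Uderzo [5] gave sufficient conditions for ideal solutions to persist under perturbation.

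The hypothesis of [3] says that the objectives do not conflict. It is natural to ask which orders produce this behavior by themselves, and two sources are classical. The first is lattice order: least upper bounds of pairs exist exactly when $C$ is simplicial [6], and Cottle and Veinott [7] described the polyhedral systems with least elements. The second is the order of positive semidefinite matrices. It is not a lattice order, yet every $W_F$ is single-valued. Here $-W_F(-a)$ is the shorted operator of Krein [8] and Anderson and Trapp [9], that is, a Schur complement of $a$. When $a$ is a covariance matrix, it is the covariance of a Gauss–Markov estimator.

We determine all cones for which the problems (1.1) behave in this way. By Theorem 4.6, if all $W_F$ are single-valued on a common nonempty open subset of $-\operatorname{int}C$, then $C$ is a product of strictly convex cones and Hermitian matrix cones, and conversely. No smoothness, symmetry or self-duality is assumed. The theorem concerns the family (1.1) over all faces; an individual problem can have a single-valued perturbation map for any cone.

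The proof passes through the lattice of faces, whose study goes back to Barker [10]. The closest earlier work is that of Labardini-Fragoso, Neumann-Coto and Takane [11]. They considered convex bodies that are not strictly convex and whose face lattice is modular and irreducible. Outside dimensions $8$, $14$ and $26$, they found a face-preserving *homeomorphism* onto the base of a Hermitian cone, and in dimension five they obtained a projective equivalence. They asked whether projective equivalence holds in general, and whether nonclassical projective planes can occur. We know of no later answer. Theorem 4.5 gives a *linear* isomorphism of the cones in every dimension and excludes nonclassical planes.

Other characterizations of these cones assume an inner product, a group of symmetries, a spectral theory, or an order-reversing map [12–16]. The one-parameter groups in Proposition 4.4 are of the kind postulated in [13, 14]; here their existence is proved. Projection from a face, used in Section 4, is a familiar device in the geometry of Veronese varieties.

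Section 2 lists the definitions and cited results. Section 3 shows that single-valuedness is equivalent to modularity. Section 4 contains the classification, and Section 5 the second-order contingent derivatives.

## 2. Preliminaries

**Definition 2.1** (see [17]). A *face* of $C$ is a nonempty convex subcone $F$ such that $0\le a\le b\in F$ implies $a\in F$. The smallest face containing $a\in C$ is

$$
[a]=\{b\in C\mid b\le ta\text{ for some }t>0\}.\tag{2.1}
$$

One-dimensional faces are called *points*, and their nonzero elements *extreme vectors*. A *maximal face* is one that is maximal among the faces other than $C$.

We use the following standard facts.

- The faces form a lattice of finite length, with $F\wedge K=F\cap K$ and $[a]\vee[b]=[a+b]$.
- Each face is closed and satisfies $F=C\cap V_F$, and $[a]=F$ exactly when $a\in\operatorname{ri}F$.
- Each element of $C$ is a sum of extreme vectors, so each face is a join of points.
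- Order intervals are compact.

**Definition 2.2** (see [18]). The face lattice is *modular* if $F\wedge(E\vee K)=E\vee(F\wedge K)$ for all faces $E,F,K$ with $E\subseteq F$.

**Lemma 2.3** (see [18, Chapters II and IV]). *Consider a lattice of finite length in which every element is a join of atoms.*

(i) *Suppose that $F\vee P$ covers $F$ whenever $P$ is an atom not below $F$, and that the lattice has an order-reversing involution. Then it is upper and lower semimodular, hence modular.*

(ii) *If the lattice is modular, its rank function satisfies*

$$
\operatorname{rk}F+\operatorname{rk}K=\operatorname{rk}(F\vee K)+\operatorname{rk}(F\wedge K).\tag{2.2}
$$

*Moreover, the lattice is a direct product of intervals $[0,C_i]$, in each of which every element of rank two lies above at least three atoms.*

In a modular face lattice, faces of rank two are called *lines*.

**Definition 2.4.** A cone is *strictly convex* if all its faces other than $\{0\}$ and itself are points. This includes a ray. A *Hermitian cone* is the cone $\operatorname{Herm}_r(\mathbb K)_+$ of squares in the Jordan algebra of Hermitian $r\times r$ matrices, where either $r\ge3$ and $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb H\}$, or $r=3$ and $\mathbb K=\mathbb O$.

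**Lemma 2.5** (see [12, Chapters III–V] and [19]).

(i) *If $C$ is self-dual for some inner product and its linear automorphisms act transitively on $\operatorname{int}C$, then $C$ is linearly isomorphic to a product of rays, Lorentz cones and Hermitian cones.*

(ii) *Let $C$ be a Hermitian cone and $F$ a face. Then $V_F$ is the Peirce $1$-space of an idempotent. Write $a=a_{11}+a_{12}+a_{22}$ for the components of $a$ in the Peirce $1$-, $\frac12$- and $0$-spaces. If $a_{22}$ is positive definite in the $0$-space, which holds for $a\in\operatorname{int}C$, then*

$$
a\in C\iff a_{11}-Q_{a_{12}}(a_{22}^{-1})\in F.\tag{2.3}
$$

*Here $Q_y(z)=2y\circ(y\circ z)-(y\circ y)\circ z$, and the inverse is taken in the $0$-space.*

**Lemma 2.6** (see [20, Chapter I, §6] and [21]). *A Lie algebra of matrices acting irreducibly on $\mathbb R^m$ is the direct sum of its center and a semisimple ideal. A semisimple Lie algebra of real matrices is closed under transposition with respect to some inner product.*

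**Definition 2.7** (see [22]). Let $G$ be a set-valued map and $y_0\in G(x_0)$. The second-order contingent derivative $D^{(2)}G(x_0,y_0,u,v)(x)$ is the set of $y$ for which there are $h_n\to0^+$ and $(x_n,y_n)\to(x,y)$ with

$$
y_0+h_nv+h_n^2y_n\in G(x_0+h_nu+h_n^2x_n).\tag{2.4}
$$

## 3. Single-Valued Perturbation Maps and the Face Lattice

We say that $b\in C$ is *singular to* a face $F$ if $[b]\wedge F=\{0\}$.

**Proposition 3.1.** *Let $F$ be a face and $x\in\mathbb R^m$. Then $G_F(x)=W_F(x)+F$. A vector $y\in G_F(x)$ belongs to $W_F(x)$ if and only if $y-x$ is singular to $F$.*

*Proof.* For $y\in G_F(x)$, the set $G_F(x)\cap(y-C)$ is compact. Minimizing a strictly positive functional over it gives an element of $W_F(x)$ below $y$. The difference lies in $C\cap V_F=F$, and the first assertion follows. Next, $y$ fails to be minimal exactly when some nonzero $f\in F$ satisfies $f\le y-x$. By (2.1), this gives the second assertion. □

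Thus the minicompleteness assumed in [3] is automatic for (1.1). For $a\in C$, the set $W_F(-a)$ is a singleton exactly when $\{y\in V_F\mid y\le a\}$ has a greatest element. We then denote this element by $\sigma_F(a)$, so that $W_F(-a)=\{-\sigma_F(a)\}$. We have $\sigma_F(a)\in F$, and $a-\sigma_F(a)$ is singular to $F$.

**Proposition 3.2.** *Suppose that the face lattice is modular. If $b_1,b_2\in C$ are singular to $F$ and $b_1-b_2\in V_F$, then $b_1=b_2$. Consequently, $W_F(x)$ is a singleton whenever $G_F(x)\ne\emptyset$.*

*Proof.* Write $b_1-b_2=f_2-f_1$ with $f_1,f_2\in F$. Subtract from both $f_i$ a maximal element of the compact set $\{z\in C\mid z\le f_1,\ z\le f_2\}$. We may then assume that $[f_1]\wedge[f_2]=\{0\}$.

Put $c=b_1+f_1=b_2+f_2$. Modularity gives

$$
F\wedge[c]=[f_i]\vee(F\wedge[b_i])=[f_i],\qquad i=1,2.\tag{3.1}
$$

Hence $[f_1]=[f_2]=\{0\}$, and $b_1=b_2$. The last assertion follows from Proposition 3.1. □

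For the converse we need only the following local condition.

**(S)** *There is a nonempty open set $U\subseteq\operatorname{int}C$ such that $W_F(-a)$ is a singleton for every $a\in U$ and every face $F$.*

The next statement is analogous to the complementation of projective units in [14].

**Proposition 3.3.** *Assume* (S), *let $a\in U$, and put $F^a=[a-\sigma_F(a)]$. Then $\sigma_F(a)\in\operatorname{ri}F$ and $\sigma_{F^a}(a)=a-\sigma_F(a)$. The map $F\mapsto F^a$ is an order-reversing involution of the face lattice. In particular, it exchanges points and maximal faces.*

*Proof.* Since $a\in\operatorname{int}C$, some element of $\operatorname{ri}F$ lies below $a$, and hence below $\sigma_F(a)$. So $\sigma_F(a)\in\operatorname{ri}F$.

Put $b=a-\sigma_F(a)$ and $K=[b]$. Then

$$
0\le\sigma_K(a)-b\le a-b=\sigma_F(a).
$$

Thus $\sigma_K(a)-b\in K\wedge F=\{0\}$, and $K^a=[a-b]=F$. Finally, $E\subseteq F$ implies $\sigma_E(a)\le\sigma_F(a)$, and therefore $F^a\subseteq E^a$. □

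**Proposition 3.4.** *Assume* (S). *If $F\ne C$ and $F\vee P=C$ for some point $P$, then $F$ is a maximal face.*

*Proof.* Fix $e\in U$. Choose $f\in\operatorname{ri}F$ so small that $f\le e$ and $a:=e+f\in U$. Let $Y$ be the set of extreme vectors $p$ with

$$
p=\sigma_{[p]}(e),\qquad p+f\in\operatorname{int}C.
$$

This set contains $\sigma_P(e)$, and $0\le p\le e$ for $p\in Y$. Let $\mu$ be a nonzero linear functional that is nonnegative on $C$ and zero on $F$. It is positive on $Y$, so $\beta=\sup_Y\mu$ is positive and finite. Choose $q_n\in Y$ with $\mu(q_n)\to\beta$.

Write $\sigma_{[q_n]}(a)=s_nq_n$, where $s_n\ge1$. By Proposition 3.3, the face $K_n=[q_n]^a$ is maximal and $\sigma_{K_n}(a)=a-s_nq_n$. By the same proposition, $p_n=e-\sigma_{K_n}(e)$ is extreme and $p_n=\sigma_{[p_n]}(e)$. Since $e\le a\le2e$, we have $\sigma_{K_n}(e)\le\sigma_{K_n}(a)\le2\sigma_{K_n}(e)$, that is,

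$$
e-p_n\le a-s_nq_n\le2(e-p_n).\tag{3.2}
$$

The first inequality reads $s_nq_n\le p_n+f$. It gives $q_n+f\le2(p_n+f)$, so $p_n\in Y$. It also gives $s_n\mu(q_n)\le\mu(p_n)\le\beta$, so $s_n\to1$. The second inequality, together with $q_n\le e$, gives

$$
f-(s_n-1)e\le2(e-p_n).
$$

Passing to a subsequence, let $p_n\to p$. Then $f\le2(e-p)$, so $K:=[e-p]$ contains $F$. Also $K\neq C$, since every $e-p_n$ lies on the boundary of $C$.

Fix $n$ so large that $a'=(e-p)+p_n\in U$. We have $\sigma_K(a')\ge e-p$, and hence

$$
0\le\sigma_K(a')-(e-p)\le p_n.
$$

The middle term lies in $K\wedge[p_n]$. This face is $\{0\}$, because $f\in K$ and $p_n+f\notin K$. Thus $\sigma_K(a')=e-p$ and $K^{a'}=[p_n]$, so $K$ is maximal.

It remains to show that $K\subseteq F$. Since $p_n+f\in\operatorname{int}C$, there is $\varepsilon>0$ with $\varepsilon(e-p)\le p_n+f$. The vector $(1+\varepsilon)(e-p)-f\in V_K$ then lies below $a'$, and hence below $\sigma_K(a')=e-p$. So $\varepsilon(e-p)\le f$, and $K\subseteq F$. □

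**Theorem 3.5.** *If* (S) *holds, then the face lattice of $C$ is modular.*

*Proof.* Fix $e\in U$ and a nonzero face $J$. If $y\in V_J$ and $e+y\in U$, then $\sigma_J(e+y)=\sigma_J(e)+y\in\operatorname{ri}J$. These vectors form a nonempty open subset of $V_J$. For a face $F\subseteq J$, an element of $V_F$ lies below $e+y$ exactly when it lies below $\sigma_J(e+y)$. Hence $J$, as a cone in $V_J$, also satisfies (S).

Applying Proposition 3.4 to $J=F\vee P$ shows that $F\vee P$ covers $F$ for every face $F$ and every point $P\not\subseteq F$. The conclusion follows from Proposition 3.3 and Lemma 2.3(i). □

The open set in (S) cannot be replaced by one parameter. The following example is a version of the triangular pillow of [14].

**Example 3.6.** Let

$$
C=\{(b_1,b_2,b_3,z)\in\mathbb R^3_+\times\mathbb R\mid|z|^3\le b_1b_2b_3\}.
$$

The geometric mean is strictly concave on the open standard simplex. So the only proper faces of dimension greater than one are the three quadrants $F_i=C\cap\{b_i=0\}$.

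For $e=(1,1,1,0)$ we have $\sigma_{F_3}(e)=(1,1,0,0)$, and similarly for $F_1$ and $F_2$. For $\{0\}$, for points and for $C$ itself, $\sigma_F(e)$ exists trivially. Thus every $W_F(-e)$ is a singleton. However, for $a=(1,1,1,z)$ with $0<|z|<1$,

$$
W_{F_3}(-a)=\{(y_1,y_2,0,0)\mid y_1,y_2>-1,\ (1+y_1)(1+y_2)=|z|^3\}.\tag{3.3}
$$

By Proposition 3.2, the face lattice is not modular.

The next reduction is known in substance [10, 11]; we include the short argument.

**Proposition 3.7.** *If the face lattice is modular, then $C$ is a direct sum of faces $C_1,\dots,C_s$, in each of which every line contains at least three points.*

*Proof.* Take the faces $C_i$ of Lemma 2.3(ii). Every point lies in one of them, so $C=C_1+\dots+C_s$. Put $K_i=\bigvee_{j\ne i}C_j$. Every element of $K_i$ is singular to $C_i$, so Proposition 3.2 gives $V_{K_i}\cap V_{C_i}=\{0\}$. Hence the sum is direct. □

## 4. Classification of the Ordering Cones

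Up to and including Theorem 4.5, we assume the following condition.

**(M)** *The face lattice of $C$ is modular, $\operatorname{rk}C\ge3$, and every line contains at least three points.*

Fix a maximal face $H$, and let $\pi:\mathbb R^m\to Z=\mathbb R^m/V_H$ be the quotient map. Put

$$
\Omega=\pi(C\setminus H),\qquad Z_K=\pi(V_K)\quad\text{for each face }K.
$$

If $a\in C\setminus H$ and $h\in\operatorname{ri}H$, then $a+h\in\operatorname{int}C$. Hence $\Omega=\pi(\operatorname{int}C)$ is an open convex cone, and $0\notin\Omega$.

For $a\in C\setminus H$, the nonzero vector $a-\sigma_H(a)$ is singular to $H$. It is extreme by (2.2), and it depends only on $z=\pi(a)$ by Proposition 3.2. Denote it by $\rho(z)$. Then $\rho$ is a positively homogeneous bijection of $\Omega$ onto the set of extreme vectors outside $H$, and

$$
C\cap\pi^{-1}(z)=\rho(z)+H,\qquad z\in\Omega.\tag{4.1}
$$

**Proposition 4.1.** *If $K$ is a face not contained in $H$, then $\rho(\Omega\cap Z_K)\subseteq K$.*

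*Proof.* Let $z=\pi(v)\in\Omega$ with $v\in V_K$. Choose $k\in\operatorname{ri}K$ and $\varepsilon>0$ with $k-\varepsilon v\in\operatorname{ri}K$. Put $z_1=\pi(k)$ and $z_2=\pi(k-\varepsilon v)$. By (4.1), the vectors $\rho(z_1)$ and $\rho(z_2)$ belong to $K$, and

$$
\rho(z_1)\le\rho(z_2)+\varepsilon\rho(z).
$$

If $z_1$ and $z_2$ are proportional, then $z$ is a positive multiple of $z_1$, and $\rho(z)\in K$. Otherwise the face $[\rho(z_2)]\vee[\rho(z)]$, whose rank is at most two, contains two distinct points of $K$. It is then their join, so it lies in $K$. □

By (2.2), each line not contained in $H$ meets $H$ in a point.

**Proposition 4.2.** *There is a linear functional $\ell$ on $Z$ with $\Omega=\{\ell>0\}$. Put $N=\ker\ell$. For each point $P\subseteq H$, the subspace $N_P=Z_L\cap N$ is the same for all lines $L$ with $L\wedge H=P$. The subspaces $N_P$ are nonzero, their union is $N$, and any two of them meet only in $0$.*

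*Proof.* By separation, choose $\ell$ positive on $\Omega$. We first note that if two distinct lines $L,M$ meet in a point $S\not\subseteq H$, then

$$
Z_L\cap Z_M=\operatorname{span}\pi(S).\tag{4.2}
$$

Indeed, $\Omega\cap Z_L\cap Z_M$ is a nonempty open subset of $Z_L\cap Z_M$, and it lies in $\pi(S)$ by Proposition 4.1.

Let $L$ be a line with $L\wedge H=P$. There is an extreme vector $q\notin L\cup H$. To find one, join a point of $L$ other than $P$ to a point of $H$ other than $P$, and take a third point on the resulting line. For any such $q$, put $L'=P\vee[q]$ and $z=\pi(q)$. We claim that

$$
Z_L\subseteq\Omega\cup(-\Omega)\cup Z_{L'}.\tag{4.3}
$$

Let $0\ne w\in Z_L$, and take $\varepsilon>0$ with $z+\varepsilon w\in\Omega$. Proposition 4.1 shows that $z\notin Z_L$. So $q$ and $\rho(z+\varepsilon w)$ generate a line $M\ne L$, and $w\in Z_M$. By the same proposition, $M$ lies in the face $L\vee[q]$, which has rank three. Hence $L$ and $M$ meet in a point $S$, by (2.2).

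If $S\subseteq H$, then $S=P$ and $M=L'$, so $w\in Z_{L'}$. If $S\not\subseteq H$, then (4.2) gives $w\in\Omega\cup(-\Omega)$. This proves (4.3).

Since $N$ misses $\Omega\cup(-\Omega)$, it follows that $Z_L\cap Z_{L'}$ contains the hyperplane $Z_L\cap N$ of $Z_L$. On the other hand, $Z_L\cap Z_{L'}$ misses $\Omega$, by Proposition 4.1 and because $L\wedge L'\subseteq H$. Therefore

$$
Z_L\cap Z_{L'}=Z_L\cap N,\qquad Z_L\cap\{\ell>0\}\subseteq\Omega,\tag{4.4}
$$

where the inclusion uses (4.3) again. Every other line meeting $H$ exactly in $P$ can serve as $L'$. By symmetry, the first equality shows that $N_P$ is well defined.

Fix $z\in\Omega$. Any $w\in Z$ that is not a multiple of $z$ lies in $Z_L$, where $L$ is the line generated by $\rho(z)$ and $\rho(z+\varepsilon w)$ for small $\varepsilon>0$. Thus (4.4) gives $\Omega=\{\ell>0\}$, and the subspaces $N_P$ cover $N$.

A line $L\not\subseteq H$ has at least two points outside $H$. Hence $\dim Z_L\ge2$ and $N_P\ne\{0\}$. Finally, for $P\ne P'$, apply (4.2) to the lines joining $P$ and $P'$ to $[\rho(z)]$. This gives $N_P\cap N_{P'}=\{0\}$. □

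Put $\ell_H=\ell\circ\pi$. This functional is zero on $H$ and positive on $C\setminus H$. Let $q$ be any extreme vector with $\ell_H(q)=1$, and define

$$
\psi(\xi)=\rho(\pi(q)+\xi),\qquad\xi\in N.\tag{4.5}
$$

**Proposition 4.3.** *We have $\psi(\xi)=q+A\xi+B(\xi)$, where $A:N\to\mathbb R^m$ is linear, $\pi A$ is the identity of $N$, and $B:N\to V_H$ is homogeneous quadratic. The closed convex cone generated by $\psi(N)$ is $C$.*

*Proof.* By (4.1),

$$
(1-t)\psi(\xi)+t\psi(\xi')-\psi((1-t)\xi+t\xi')\in H,\qquad0\le t\le1.\tag{4.6}
$$

So $\mu\circ\psi$ is convex for every linear functional $\mu$ that is nonnegative on $C$. These functionals span the dual space, so $\psi$ is continuous.

Write $\Delta_d\psi(\xi)=\psi(\xi+d)-\psi(\xi)$. Let $d\in N_P$ and $\xi\in N$, and put $L=P\vee[\psi(\xi)]$. Propositions 4.1 and 4.2 show that $\psi(\xi+td)\in L$ for all real $t$. Together with (4.6), this gives

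$$
\Delta_d^2\psi(\xi)\in V_L\cap H=P.\tag{4.7}
$$

If $d'\in N_{P'}$ with $P'\ne P$, the difference operators commute, and therefore

$$
\Delta_{d'}^2\Delta_d^2\psi(\xi)\in V_P\cap V_{P'}=\{0\}.\tag{4.8}
$$

Since $\operatorname{rk}H\ge2$, the face $H$ has more than one point. By Proposition 4.2, $N_P$ is then a proper subspace of $N$, and every $d'\notin N_P$ lies in some $N_{P'}$ with $P'\neq P$. By continuity, $\Delta_{d'}^2\Delta_d^2\psi=0$ for all $d'\in N$.

Thus the continuous map $\Delta_d^2\psi$ is affine. Its values lie in the ray $P$, so it is constant. Hence $\Delta_d^3\psi=0$ for all $d\in N$. By continuity, $\psi$ is a polynomial of degree at most two on every straight line, and so it is a polynomial map of degree at most two. The properties of $A$ and $B$ follow from $\pi\psi(\xi)=\pi(q)+\xi$.

For the last assertion, every extreme vector outside $H$ is a positive multiple of some $\psi(\xi)$. Let $P\subseteq H$ be a point and $0\ne d\in N_P$. Then $2B(d)=\Delta_d^2\psi(0)\in P$. This vector is nonzero, because the extreme vector $\psi(d)$ is not the midpoint of the nonproportional vectors $\psi(0)$ and $\psi(2d)$. Since $t^{-2}\psi(td)\to B(d)$ as $t\to\infty$, the closed convex cone generated by $\psi(N)$ also contains $P$. □

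We now let $H$ vary. Let $\Gamma$ be the identity component of the group of linear automorphisms of $C$, and let $\mathfrak g$ be its Lie algebra.

**Proposition 4.4.** *The group $\Gamma$ acts transitively on $\operatorname{int}C$. Every closed convex $\Gamma$-invariant cone that is not contained in $-C$ contains $C$. Every linear map commuting with $\Gamma$ is a real scalar.*

*Proof.* Let $H$ and $q$ be as above. Proposition 4.3 gives

$$
\mathbb R^m=\mathbb Rq\oplus A(N)\oplus V_H.
$$

For $t>0$, let $g_t$ act on the three summands by the factors $t^2$, $t$ and $1$. It fixes $H$ pointwise, and $g_t\psi(\xi)=t^2\psi(\xi/t)$. By (4.1), we have $g_tC\subseteq C$. Since $g_t^{-1}=g_{1/t}$, it follows that $g_t\in\Gamma$. Moreover,

$$
\lim_{t\to\infty}t^{-2}g_tv=\ell_H(v)q,\qquad v\in\mathbb R^m.\tag{4.9}
$$

Let $a\in\operatorname{int}C$, and let $P$ be any point. Write $a=p+h$ with $p=\sigma_P(a)\neq0$. Then $h$ is on the boundary of $C$, so it lies in some maximal face $H$, and $p\notin H$. Using $q=p/\ell_H(p)$, we get $g_ta=t^2p+h$. Differentiating at $t=1$ shows that $p\in\mathfrak ga$. The points span $\mathbb R^m$, so $\mathfrak ga=\mathbb R^m$. All orbits in the connected set $\operatorname{int}C$ are therefore open, and there is only one.

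Let $K$ be a closed convex invariant cone containing a vector $v\notin-C$. The segment from an interior point of $C$ to $-v$ crosses the boundary of $C$ in some maximal face $H$ before reaching $-v$. Hence $\ell_H(v)>0$. By (4.9), $K$ contains every extreme vector outside $H$. Proposition 4.3 then gives $C\subseteq K$. In particular, the only invariant subspaces are $\{0\}$ and $\mathbb R^m$.

Finally, a linear map $T$ commuting with $\Gamma$ commutes with the limit in (4.9), so $Tq=\ell_H(Tq)q$. The corresponding eigenspace is invariant and nonzero. Hence $T$ is a scalar. □

**Theorem 4.5.** *If* (M) *holds, then $C$ is linearly isomorphic to a Hermitian cone.*

*Proof.* By Proposition 4.4, $\mathfrak g$ acts irreducibly and its center consists of scalars. By Lemma 2.6, there is an inner product for which $\mathfrak g$, and hence $\Gamma$, is closed under transposition. The dual cone $C^*\subset\mathbb R^m$ for this inner product is then $\Gamma$-invariant. It is also closed, convex, pointed and nonzero.

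Since $C^*\cap(-C)=\{0\}$, Proposition 4.4 gives $C\subseteq C^*$. If $C^*\not\subseteq C$, the same proposition applied to $-C^*$ gives $C\subseteq-C^*$. This contradicts the pointedness of $C^*$. So $C=C^*$, and Lemma 2.5(i) applies.

The resulting product has only one factor, since a line joining points of two different factors would contain only two points. That factor is not a ray or a Lorentz cone, because $\operatorname{rk}C\ge3$. □

We can now state the main result, in which (M) is no longer assumed.

**Theorem 4.6.** *Let $C\subset\mathbb R^m$ be a closed convex pointed cone with nonempty interior. The following statements are equivalent:*

(i) *there is a nonempty open subset of $-\operatorname{int}C$ on which $W_F$ is single-valued for every face $F$;*

(ii) *for every face $F$, the set $W_F(x)$ is a singleton whenever $G_F(x)\ne\emptyset$;*

(iii) *the face lattice of $C$ is modular;*

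(iv) *$C$ is linearly isomorphic to a finite product of strictly convex cones and Hermitian cones.*

*Proof.* Theorem 3.5 gives (i) ⇒ (iii), and Proposition 3.2 gives (iii) ⇒ (ii). Since $0\in G_F(x)$ for $x\in-C$, we have (ii) ⇒ (i).

Assume (iii), and decompose $C$ as in Proposition 3.7. Summands of rank at most two are strictly convex. The others are Hermitian cones by Theorem 4.5. This proves (iv).

To prove (iv) ⇒ (i), note that the faces of a product are products of faces, and the problems (1.1) split accordingly. So it suffices to treat one factor. Let $x\in-\operatorname{int}C$. If $C$ is strictly convex, then either $F=C$ and $W_F(x)=\{x\}$, or $V_F$ is totally ordered. In both cases $W_F(x)$ is a singleton. If $C$ is Hermitian, then (2.3), applied to $y-x$ with $y\in V_F$, gives

$$
G_F(x)=w_F(x)+F,\qquad w_F(x)=x_{11}-Q_{x_{12}}(x_{22}^{-1}).\tag{4.10}
$$

Hence $W_F(x)=\{w_F(x)\}$. □

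**Corollary 4.7.** *Let $C$ be as in Theorem 4.6. If its face lattice is isomorphic, as an abstract lattice, to that of a Hermitian cone, then the two cones are linearly isomorphic. If its face lattice is a nondegenerate projective plane, then this is the plane over $\mathbb R$, $\mathbb C$, $\mathbb H$ or $\mathbb O$.*

*Proof.* The face lattice of $\operatorname{Herm}_r(\mathbb K)_+$ is the projective geometry of dimension $r-1$ over $\mathbb K$. So (M) holds in both cases, and Theorem 4.5 applies. These geometries are pairwise nonisomorphic: a Desarguesian geometry determines its dimension and its coordinate division ring, and the octonion plane is not Desarguesian [23]. □

Homogeneity of the cone does not imply the conditions of Theorem 4.6.

**Example 4.8.** Let $C$ be Vinberg's homogeneous cone, consisting of the real positive semidefinite $3\times3$ matrices whose $(1,2)$ entry is zero. Take

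$$
F=\{\operatorname{diag}(s,t,0)\mid s,t\ge0\},\qquad a=\begin{pmatrix}2&0&1\\0&2&1\\1&1&2\end{pmatrix}.
$$

Eliminating the last row and column shows that $W_F(-a)$ consists of the matrices $\operatorname{diag}(s,t,0)$ with $s,t>-\frac32$ and $(s+\frac32)(t+\frac32)=\frac14$. Thus (ii) fails.

## 5. Second-Order Contingent Derivatives of Facial Perturbation Maps

We return to the formula of [3]. Outside the product and strictly convex cases, single-valuedness of all the maps $W_F$ supplies the regularity that the formula needs.

**Theorem 5.1.** *Suppose that $C$ satisfies condition* (i) *of Theorem 4.6, is not strictly convex, and is not linearly isomorphic to a product of two nonzero cones. Then, for every face $F$, the map $W_F$ is given on $-\operatorname{int}C$ by the rational map $w=w_F$ of* (4.10). *For $x_0\in-\operatorname{int}C$, $y_0=w(x_0)$ and all $u,v,x\in\mathbb R^m$,*

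$$
\begin{aligned}
D^{(2)}W_F(x_0,y_0,u,v)(x)&=\operatorname{Min}_CD^{(2)}G_F(x_0,y_0,u,v)(x)\\
&=\begin{cases}\{w'(x_0)x+\tfrac12w''(x_0)(u,u)\}&\text{if }v=w'(x_0)u,\\ \emptyset&\text{otherwise.}\end{cases}
\end{aligned}\tag{5.1}
$$

*Proof.* By Theorem 4.6, we may identify $C$ with a Hermitian cone, so (4.10) holds. Put

$$
d=v-w'(x_0)u,\qquad\zeta=w'(x_0)x+\tfrac12w''(x_0)(u,u).
$$

For $h_n\to0^+$ and $x_n\to x$,

$$
w(x_0+h_nu+h_n^2x_n)=y_0+h_nw'(x_0)u+h_n^2(\zeta+o(1)).
$$

This proves the formula for $D^{(2)}W_F$.

It also shows that $y\in D^{(2)}G_F(x_0,y_0,u,v)(x)$ exactly when $d+h_nz_n\in F$ for some $h_n\to0^+$ and $z_n\to y-\zeta$. This derivative is therefore empty if $d\notin F$, and it equals $\zeta+\operatorname{cl}(F+\mathbb Rd)$ if $d\in F$. For $d=0$, its only minimal point is $\zeta$. For $d\in F\setminus\{0\}$, it is invariant under translation by $-d$, so it has no minimal point. □

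Strictly convex cones must be excluded from the regularity statement.

**Example 5.2.** Let

$$
C=\{y\in\mathbb R^3\mid y_3\ge(|y_1|^{3/2}+|y_2|^{3/2})^{2/3}\}.
$$

This cone is strictly convex, so it satisfies the conditions of Theorem 4.6. Take $p=(1,0,1)$ and $F=\mathbb R_+p$. On $-\operatorname{int}C$ we have $W_F(x)=\{\tau(x)p\}$, where $\tau$ is convex and hence locally Lipschitz. For $x_0=(0,0,-1)$ and $u=(0,1,0)$,

$$
\tau(x_0+hu)=-\tfrac12+\tfrac{\sqrt2}{3}h^{3/2}+o(h^{3/2}),\qquad h\to0^+.
$$

Thus $W_F$ is not rational, and $D^{(2)}W_F(x_0,-\frac12p,u,v)(x)$ is empty for all $v$ and $x$.

## References

[1] T. Tanino, "Sensitivity analysis in multiobjective optimization," *Journal of Optimization Theory and Applications*, vol. 56, pp. 479–499, 1988.

[2] D. S. Shi, "Contingent derivative of the perturbation map in multiobjective optimization," *Journal of Optimization Theory and Applications*, vol. 70, pp. 385–396, 1991.

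[3] Q. L. Wang and S. J. Li, "Second-order contingent derivative of the perturbation map in multiobjective optimization," *Fixed Point Theory and Applications*, vol. 2011, Article ID 857520, 2011.

[4] N. X. D. Bao and T. H. Cao, "Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints," arXiv:2606.28965, 2026.

[5] A. Uderzo, "A condition for the stability of ideal efficient solutions in parametric vector optimization via set-valued inclusions," arXiv:2111.00461, 2021.

[6] C. D. Aliprantis and R. Tourky, *Cones and Duality*, American Mathematical Society, 2007.

[7] R. W. Cottle and A. F. Veinott Jr., "Polyhedral sets having a least element," *Mathematical Programming*, vol. 3, pp. 238–249, 1972.

[8] M. G. Krein, "The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications. I," *Matematicheskii Sbornik*, vol. 20, pp. 431–495, 1947.

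[9] W. N. Anderson Jr. and G. E. Trapp, "Shorted operators. II," *SIAM Journal on Applied Mathematics*, vol. 28, pp. 60–71, 1975.

[10] G. P. Barker, "The lattice of faces of a finite dimensional cone," *Linear Algebra and Its Applications*, vol. 7, pp. 71–82, 1973.

[11] D. Labardini-Fragoso, M. Neumann-Coto, and M. Takane, "Cones and convex bodies with modular face lattices," *Proceedings of the American Mathematical Society*, vol. 140, 2012.

[12] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[13] A. Connes, "Caractérisation des espaces vectoriels ordonnés sous-jacents aux algèbres de von Neumann," *Annales de l'Institut Fourier*, vol. 24, pp. 121–155, 1974.

[14] E. M. Alfsen and F. W. Shultz, *Geometry of State Spaces of Operator Algebras*, Birkhäuser, 2003.

[15] C. Walsh, "Gauge-reversing maps on cones, and Hilbert and Thompson isometries," *Geometry & Topology*, vol. 22, pp. 55–104, 2018.

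[16] H. Barnum and J. Hilgert, "Spectral properties of convex bodies," *Journal of Lie Theory*, vol. 30, 2020.

[17] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[18] G. Birkhoff, *Lattice Theory*, 3rd edition, American Mathematical Society, 1967.

[19] M. S. Gowda and R. Sznajder, "Schur complements, Schur determinantal and Haynsworth inertia formulas in Euclidean Jordan algebras," *Linear Algebra and Its Applications*, vol. 432, pp. 1553–1559, 2010.

[20] N. Bourbaki, *Lie Groups and Lie Algebras, Chapters 1–3*, Springer, 1989.

[21] G. D. Mostow, "Self-adjoint groups," *Annals of Mathematics*, vol. 62, pp. 44–55, 1955.

[22] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, 1990.

[23] H. Salzmann, D. Betten, T. Grundhöfer, H. Hähl, R. Löwen, and M. Stroppel, *Compact Projective Planes*, de Gruyter, 1995.
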